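# Multipopulation Aggregative Games With Expansive Best Responses: Equilibrium Seeking Under an Area Condition

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kebriaei, Sadati-Savadkoohi, Shokri, and Grammatico proved that their mean-field/consensus algorithm for multipopulation aggregative games converges when all best responses are nonexpansive. We study the same algorithm, with compact strategy sets, doubly stochastic and uniformly connected networks, and nonsummable, square-summable step sizes. We replace nonexpansiveness by Lipschitz continuity and a weaker condition on two-dimensional areas, which admits games that have several isolated equilibria and are neither monotone nor of gradient type. Let $s_1\ge s_2$ be the two largest singular values of the Jacobian of a best response, so that nonexpansiveness means $s_1\le1$. If $s_1^2+s_2^2\le2$ for all agents, the broadcast signals approach the set of mean-field fixed points. If $s_1+s_2$ stays uniformly below 2, they converge to a single fixed point. Both statements follow from one theorem, which also contains the nonexpansive case. For Lipschitz costs and comparable agent weights, the strategies are asymptotically ε-Nash, with ε inversely proportional to the number of agents. The threshold is sharp: under $s_1^2+s_2^2\le2$ the signals may accumulate on a whole circle of fixed points, and under any larger bound they may stay away from every fixed point.**

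***Index Terms*—Aggregative games, Bendixson criterion, consensus, Krasnoselskij–Mann iteration, minimal surfaces, nonmonotone games.**

## I. Introduction

In an aggregative game, the cost of an agent depends on its competitors only through an average of their strategies. A coordinator can therefore steer a large population by broadcasting an estimate of that average and observing the response [2]. Kebriaei *et al.* [1] extended this architecture to several populations, whose coordinators combine a Krasnoselskij–Mann (KM) step with a consensus step. Their main result [1, Th. 2] is that the estimates converge to a fixed point of the aggregate best response, provided that every best response is nonexpansive.

This hypothesis forces the fixed points to form a convex set. It thus excludes games in which imitation or a volume discount creates two separate equilibria. The same is true of the usual alternatives: strict pseudocontractivity for a single population [2], nonexpansiveness for the distributed KM method of Li and Xie [3], quasi-nonexpansiveness of the averaged mapping for operator tracking [4], and monotonicity for the fast distributed methods of [5]. Expansive mappings are allowed in [6], but they must be gradient fields. The weak Minty condition [7] goes beyond monotonicity, but it fails as soon as there are two nondegenerate equilibria (see Section V).

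A different mechanism is known for differential equations. Following Hartman and Olech [8], Smith [9] considered $C^1$ vector fields for which the two largest eigenvalues of the symmetrized Jacobian have negative sum. He proved that their bounded trajectories converge to equilibria. Li and Muldowney [10], [11] developed this theory, now called 2-contraction [12], and Benaïm and Hirsch [13] used area decrease in the plane to study fictitious play. We borrow from [9], [10] the idea of spanning a closed orbit by a surface whose area the dynamics would have to decrease.

The convergence theorems of [9], [11] use the $C^1$ closing lemma and concern exact trajectories under a strict inequality. Constrained best responses, however, are usually only Lipschitz. The algorithm also has discretization and consensus errors, and nonexpansive mappings need not satisfy the strict inequality. We handle these three issues through quantitative estimates on surfaces of least area. Our contributions, under the network and step-size assumptions of [1], are the following.

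1) For Lipschitz best responses, we introduce an area condition on their overall average alone. It implies that the signals approach the fixed-point set, with a dimension-free bound on the residuals.
2) Under this condition, we prove that the whole sequence converges unless it accumulates on a continuum of irregular fixed points (Definition 2). Nonexpansive mappings and uniformly area-contracting mappings have no irregular fixed points. This strictly extends [1, Th. 2], and the ε-Nash guarantee of [1] carries over.
3) We show that the exception in 2) can occur and that the threshold in the singular-value form of the condition cannot be raised.

Sections II and III recall the game and the algorithm. Section IV contains the results and proofs, and Section V applies them to quadratic games.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|x\wedge y\|$ is the area of the parallelogram spanned by $x$ and $y$. The singular values of a matrix $M$ are $s_1(M)\ge s_2(M)\ge\cdots$. For a two-dimensional subspace (a *plane*) $E$ with orthonormal basis $v_1,v_2$, let
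$$\operatorname{tr}_E M:=v_1^\top Mv_1+v_2^\top Mv_2,\qquad \|M\|_E^2:=\|Mv_1\|^2+\|Mv_2\|^2 .$$
The Jacobian of a Lipschitz mapping $Y$ exists almost everywhere (a.e.) and is denoted by $DY$.

## II. Multipopulation Aggregative Game Setup

We use the model of [1]. Each population $p\in\mathcal P=\{1,\dots,P\}$ has a population coordinator (PC) and a set $\mathcal I_p$ of $I_p$ agents, and $I=\sum_pI_p$. Agent $i\in\mathcal I_p$ chooses $u_{p,i}$ in a nonempty compact convex set $\mathcal U_{p,i}\subset\mathbb R^n$, where $n\ge2$. It pays $J_{p,i}(u_{p,i},\sigma(\boldsymbol u))$, with
$$\sigma(\boldsymbol u)=\frac1P\sum_{p\in\mathcal P}\sum_{i\in\mathcal I_p}\delta_{p,i}u_{p,i},\qquad \delta_{p,i}\ge0,\quad\sum_{i\in\mathcal I_p}\delta_{p,i}=1 .$$

*Definition 1:* A feasible profile $\boldsymbol u$ is a multipopulation ε-Nash equilibrium if, for all $p$, $i$, and $y\in\mathcal U_{p,i}$,
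$$J_{p,i}(u_{p,i},\sigma(\boldsymbol u))\le\varepsilon+J_{p,i}\Big(y,\ \sigma(\boldsymbol u)+\tfrac{\delta_{p,i}}P(y-u_{p,i})\Big).\qquad\square$$

## III. Hierarchical Equilibrium Seeking

### A. Best Responses and the Aggregation Mapping

An agent that receives a signal $z\in\mathbb R^n$ plays
$$u^{\rm br}_{p,i}(z)=\arg\min_{v\in\mathcal U_{p,i}}J_{p,i}(v,z).$$
As in [1], this minimizer is assumed to exist and be unique. Define
$$\Lambda_p:=\sum_{i\in\mathcal I_p}\delta_{p,i}u^{\rm br}_{p,i},\qquad\Lambda:=\frac1P\sum_{p\in\mathcal P}\Lambda_p,\qquad f(z):=\Lambda(z)-z .$$
The PCs seek a point of $\operatorname{Fix}\Lambda=\{z:f(z)=0\}$.

### B. KM Iteration and Consensus

Let $W^k=[w^k_{p,p'}]$ be the stochastic matrix of communication weights at time $k\ge0$, and let $\alpha^k\in(0,1)$.

**Algorithm 1** (from [1]). Choose arbitrary $z_p^0\in\mathbb R^n$. At iteration $k$, every agent plays $u^k_{p,i}=u^{\rm br}_{p,i}(z^k_p)$, and every PC sets
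$$z_p^{k+1}=(1-\alpha^k)\sum_{p'\in\mathcal P}w^k_{p,p'}z^k_{p'}+\alpha^k\Lambda_p(z_p^k).\tag{1}$$

Let $\mathcal B$ be a closed ball of radius $B>0$, centered at the origin, that contains all strategy sets and initial signals. By convexity it contains all later signals, and $\|f\|\le2B$ on $\mathcal B$. We write
$$\bar z^k:=\frac1P\sum_pz_p^k,\qquad\Delta^k:=\max_p\|z_p^k-\bar z^k\|,\qquad\rho^k:=\max_p\|z_p^k-\sigma(\boldsymbol u^k)\| .$$
The residual $\rho^k$ compares the broadcast signals with the aggregate actually played.

## IV. Convergence Analysis

We first show that $\bar z^k$ follows the field $f$ up to an integrable error. We then bound the area spanned by closed curves that nearly follow $f$. These bounds give convergence and the ε-Nash property. The last subsection proves sharpness.

### A. Consensus of the Local Signals

*Assumption 1:* $\sum_k\alpha^k=\infty$ and $\sum_k(\alpha^k)^2<\infty$. □

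*Assumption 2:* Each $W^k$ is doubly stochastic. For some $\eta>0$, all diagonal entries and all nonzero entries of every $W^k$ are at least $\eta$. □

*Assumption 3:* For some $K\ge1$, the union of the graphs of any $K$ consecutive matrices $W^k$ is strongly connected. □

*Assumption 4:* The best responses are Lipschitz continuous. We let $L$ be a common Lipschitz constant for them and for $f$. □

The first lemma is essentially [1, Th. 1 and Lem. 2]. The step sizes need not be monotone.

*Lemma 1:* Under Assumptions 1–3, $\sum_k(\Delta^k)^2<\infty$. In particular, $\Delta^k\to0$ and $\sum_k\alpha^k\Delta^k<\infty$. □

*Proof:* By [14, Prop. 1], there are $C_0\ge1$ and $\theta\in(0,1)$ such that every entry of $W^{k-1}\cdots W^j$ is within $C_0\theta^{k-j}$ of $1/P$. Unroll (1), subtract the average over $p$, and bound the factors $1-\alpha^j$ by one. This gives
$$\Delta^k\le C_0PB\Big(\theta^k+\sum_{j<k}\theta^{k-1-j}\alpha^j\Big).$$
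The convolution of a summable sequence with a square-summable one is square-summable. The last claim follows from the Cauchy–Schwarz inequality. ■

Put $t_k:=\sum_{j<k}\alpha^j$. Let $\gamma:[0,\infty)\to\mathcal B$ be the piecewise affine path with $\gamma(t_k)=\bar z^k$.

*Lemma 2:* Under Assumptions 1–4, $\|\gamma'\|\le2B$ a.e., and
$$\gamma'=f(\gamma)+e,\qquad\omega:=\int_0^\infty\|e(t)\|\,dt<\infty.\tag{2}$$
□

*Proof:* Averaging (1) gives $\gamma'=\sigma(\boldsymbol u^k)-\bar z^k$ on $(t_k,t_{k+1})$. On this interval $\|\gamma-\bar z^k\|\le2B\alpha^k$. Also $\|\sigma(\boldsymbol u^k)-\Lambda(\bar z^k)\|\le L\Delta^k$. Hence $\|e\|\le L(\Delta^k+2B\alpha^k)$ there, and Lemma 1 applies. ■

### B. The Area Condition and Closed Curves

The following assumption replaces nonexpansiveness.

*Assumption 5 (Area condition):* There is $\beta>0$ such that, for a.e. $z$ and every plane $E$,
$$\operatorname{tr}_EDf(z)\le-\beta\|Df(z)\|_E^2.\tag{3}$$
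□

The left side of (3) is the rate at which the flow of $f$ changes the area of a surface element tangent to $E$. Expansion in one direction is therefore allowed. We call $f$ *area-contracting* on an open set if, for some $\mu>0$,
$$\operatorname{tr}_EDf(z)\le-\mu\tag{4}$$
for a.e. $z$ in that set and every plane $E$.

*Proposition 1:* Let Assumption 4 hold.

(a) If the Jacobian of every best response satisfies $s_1^2+s_2^2\le2$ a.e., then Assumption 5 holds with $\beta=1/2$. The same conclusion holds if $\Lambda$ is nonexpansive.

(b) If these Jacobians satisfy $s_1+s_2\le2-\mu$ a.e. for some $\mu>0$, then (4) holds on $\mathbb R^n$.

(c) If (4) holds on $\mathbb R^n$, then Assumption 5 holds with $\beta=\mu/(2L^2)$. □

*Proof:* Every matrix $M$ satisfies $\|M\|_E^2\le s_1^2+s_2^2$ and $\operatorname{tr}_EM\le s_1+s_2$. Moreover, $D\Lambda$ is a.e. a convex combination of the Jacobians of the best responses. In case (a) we obtain
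$$2\ge\|D\Lambda\|_E^2=2+2\operatorname{tr}_EDf+\|Df\|_E^2 .$$
In case (b), $\operatorname{tr}_EDf=\operatorname{tr}_ED\Lambda-2\le-\mu$. Part (c) follows from $\|Df\|_E^2\le2L^2$. ■

We use compactly supported integral currents, which generalize oriented curves and surfaces with integer multiplicities. Their mass, that is, their length or area, is denoted by $\mathbf M$. A two-dimensional current $\Sigma$, here called a *surface*, has an area measure $|\Sigma|$ and an oriented tangent plane $E$ at $|\Sigma|$-a.e. point. A one-dimensional current $T$ is a vector measure $\tau|T|$ with $\|\tau\|=1$, and it is a *cycle* if $\partial T=0$. A Lipschitz curve $\zeta$ defines the current $Y\mapsto\int\langle Y(\zeta),\zeta'\rangle$.

Besides the area and homotopy formulas, we need four classical facts; see [15, 4.1.11, 4.2.1, 4.2.17, 4.2.25] and [16, §§26–28, 34].

**(G1)** For a $C^1$ field $Y$, we have $\partial\Sigma(Y)=\int(v_2^\top DYv_1-v_1^\top DYv_2)\,d|\Sigma|$, where $v_1,v_2$ is an oriented orthonormal basis of $E$. Hence $\partial\Sigma(Y)\le\sqrt2\int\|DY\|_E\,d|\Sigma|$. By smoothing, $\partial\Sigma(Y)\le2\operatorname{Lip}(Y)\mathbf M(\Sigma)$ for Lipschitz $Y$.

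**(G2)** Every closed Lipschitz curve $\zeta$ bounds a surface of least mass $A(\zeta)$ that is supported in the convex hull of $\zeta$. Comparison with a cone gives $A(\zeta)\le\operatorname{length}(\zeta)^2$.

**(G3)** Every cycle $T$ is a sum of at most countably many simple closed Lipschitz curves whose lengths add up to $\mathbf M(T)$. In particular, there is no cancellation among these curves.

**(G4)** Let $g$ be a real 1-Lipschitz function. For a.e. $r$, the restriction of $\Sigma$ to $\{g<r\}$ is a surface. Its boundary is the restriction of $\partial\Sigma$ to $\{g<r\}$ plus a current $Z_r$ supported in $\{g=r\}$. Moreover, $\int\mathbf M(Z_r)\,dr\le\mathbf M(\Sigma)$.

For a closed Lipschitz curve $\zeta$, define
$$\Phi(\zeta):=\oint\|f(\zeta)\wedge\zeta'\| .$$
This quantity vanishes when $\zeta$ is everywhere parallel to $f$.

*Lemma 3:* Let Assumption 4 hold, and let $\zeta$ be a closed Lipschitz curve.

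(a) If Assumption 5 holds and $\zeta$ lies in $\mathcal B$, then
$$\oint\Big(\|f(\zeta)\|\langle f(\zeta),\zeta'\rangle-\tfrac12\|f(\zeta)\|^2\|\zeta'\|\Big)\le\frac{5B}\beta\,\Phi(\zeta).\tag{5}$$

(b) If (4) holds on an open set containing the convex hull of $\zeta$, then $A(\zeta)\le\Phi(\zeta)/\mu$. □

*Proof:* Conditions (3) and (4) define closed convex sets of matrices. Sufficiently fine mollifications of $f$ therefore satisfy the relevant condition at every point of the convex hull of $\zeta$. They converge uniformly to $f$, and the conclusions involve only the values of $f$. We may thus assume that $f$ is smooth.

Let $\Sigma$ be the surface given by (G2). We claim that every smooth field $X$ satisfies
$$\Big|\int\operatorname{tr}_EDX\,d|\Sigma|\Big|\le\oint\|X(\zeta)\wedge\zeta'\|.\tag{6}$$
This is the usual first-variation argument. For small $t>0$, the image of $\Sigma$ under $z\mapsto z+tX(z)$ has mass at most
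$$\mathbf M(\Sigma)+t\int\operatorname{tr}_EDX\,d|\Sigma|+O(t^2).$$
The strip swept by $\zeta$ during this deformation has mass at most $t\oint\|X(\zeta)\wedge\zeta'\|+O(t^2)$. The image and the suitably oriented strip together have boundary $\zeta$, so their total mass is at least $\mathbf M(\Sigma)$. Letting $t\downarrow0$, for both $X$ and $-X$, proves (6).

Taking $X=f$ in (6) proves (b). For (a), put
$$H:=\int\|Df\|_E^2\,d|\Sigma|,\qquad G:=\int\|f\|^2\,d|\Sigma|,\qquad Q:=\oint\|f(\zeta)\|^2\|\zeta'\| .$$
The choice $X=f$ and (3) give $H\le\Phi(\zeta)/\beta$.

Next take $X(z)=\|f(z)\|^2z$. If $z_E$ is the orthogonal projection of $z$ onto $E$, then on $\mathcal B$,
$$\operatorname{tr}_EDX=2\|f\|^2+2\langle f,Df\,z_E\rangle\ge\|f\|^2-B^2\|Df\|_E^2 .$$
Hence (6) gives $G\le BQ+B^2H$.

Finally, $Y=\|f\|f$ is $C^1$ and $\|DY\|_E\le2\|f\|\|Df\|_E$. By (G1) and the Cauchy–Schwarz inequality,
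$$\oint\langle Y(\zeta),\zeta'\rangle\le2\sqrt{2GH}\le\frac G{2B}+4BH\le\frac Q2+5BH .$$
This proves (5). ■

Convergence to a single point requires an estimate that remains useful when $f$ is very small. For a threshold $\lambda>0$, define the convex cones
$$\mathcal C_\lambda(z):=\begin{cases}\{af(z):a\ge0\},&\|f(z)\|>\lambda,\\ \{af(z):a\in\mathbb R\},&\|f(z)\|\le\lambda,\end{cases}$$
and the *defect* of a current $T=\tau|T|$,
$$N_\lambda(T):=\int\operatorname{dist}\big(\tau(z),\mathcal C_\lambda(z)\big)\,d|T|(z).$$
Motion along $f$ has no defect. Motion against $f$ has no defect where $\|f\|\le\lambda$.

The distance to a convex cone is sublinear. Consequently, $N_\lambda$ is subadditive, and $N_\lambda(T)\le\mathbf M(T)$. By Jensen's inequality, the defect of a curve $\zeta$ is at most $\int\operatorname{dist}(\zeta',\mathcal C_\lambda(\zeta))$. The corresponding bound also holds for its restriction to any Borel set.

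We also record an elementary inequality. Let $f(z_0)\ne0$ and $\hat f:=f(z_0)/\|f(z_0)\|$. If $\|z-z_0\|\le\|f(z_0)\|/(3L)$, then for every $\tau\in\mathbb R^n$ and $a\ge0$,
$$\|f(z)\|\ge\tfrac23\|f(z_0)\|,\qquad\langle\hat f,\tau\rangle\ge\tfrac12\|\tau\|-\tfrac32\|\tau-af(z)\|.\tag{7}$$
Indeed, $\langle\hat f,f(z)\rangle\ge\frac23\|f(z_0)\|\ge\frac12\|f(z)\|$, and (7) follows by the triangle inequality.

*Lemma 4:* Let Assumption 4 hold, and let (4) hold on a neighborhood of a closed ball $\mathcal K$. There is $C_1\ge9$, depending only on $L$ and $\mu$, with the following property. For every $\lambda>0$, every cycle $T$ in $\mathcal K$ bounds a surface $\Sigma$ in $\mathcal K$ with
$$\mathbf M(\Sigma)\le C_1N_\lambda(T)\big(N_\lambda(T)+\lambda\big).\tag{8}$$
□

*Proof:* First let $T$ be a simple closed curve $\zeta$ of unit speed, and write $N=N_\lambda(\zeta)$. Let $m$ be the maximum of $\|f\|$ on $\zeta$, attained at $z_0$. Since $\|f(z)\wedge\tau\|\le\|f(z)\|\operatorname{dist}(\tau,\mathcal C_\lambda(z))$, Lemma 3(b) gives
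$$A(\zeta)\le mN/\mu.\tag{9}$$

*Case 1: $m\le3\lambda$.* Then $A(\zeta)\le3\lambda N/\mu$.

*Case 2: $m>3\lambda$, and $\zeta$ stays within distance $m/(3L)$ of $z_0$.* By (7), $\|f\|>\lambda$ on $\zeta$, and
$$0=\oint\langle\hat f,\zeta'\rangle\ge\tfrac12\operatorname{length}(\zeta)-\tfrac32N .$$
Thus $A(\zeta)\le9N^2$ by (G2).

*Case 3: $m>3\lambda$, and $\zeta$ leaves that neighborhood of $z_0$.* Let $Y(z)$ be $f(z)$ minus its projection onto the ball of radius $\lambda$ centered at the origin. The field $Y$ is $L$-Lipschitz and is a nonnegative multiple of $f$, with $\|Y\|=\max\{\|f\|-\lambda,0\}$. By (7), $\|Y\|\ge m/3$ on a part of $\zeta$ of length at least $m/(3L)$. The triangle inequality also gives
$$\langle Y(\zeta),\zeta'\rangle\ge\|Y(\zeta)\|\big(1-2\operatorname{dist}(\zeta',\mathcal C_\lambda(\zeta))\big).$$
Using (G1) and (9), we obtain
$$\frac{m^2}{9L}-2mN\le\oint\langle Y(\zeta),\zeta'\rangle\le2LA(\zeta)\le\frac{2LmN}\mu .$$
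Hence $m\le18L(1+L/\mu)N$, and (9) yields $A(\zeta)\le18(L/\mu)(1+L/\mu)N^2$.

This proves (8) for simple closed curves. Decompose a general cycle by (G3). There is no cancellation, so the defects $N_j$ of its curves add up to $N=N_\lambda(T)$. The sum of their spanning surfaces converges in mass and has boundary $T$. Its mass is at most $C_1\sum_jN_j(N_j+\lambda)\le C_1N(N+\lambda)$. ■

### C. Convergence to a Fixed Point of the Aggregation Mapping

*Definition 2:* A point $x\in\operatorname{Fix}\Lambda$ is *regular* if it has an open neighborhood on which at least one of the following holds:

(R1) $\langle f(z),z-x\rangle\le0$ for all $z$;

(R2) $f$ is area-contracting.

Otherwise $x$ is *irregular*. □

*Theorem 1:* Let Assumptions 1–5 hold, and let $\Gamma$ be the set of limit points of the sequence $(\bar z^k)$ generated by Algorithm 1.

(a) We have $\rho^k\to0$ and $\sum_k\alpha^k(\rho^k)^3<\infty$. The set $\Gamma$ is a nonempty compact connected subset of $\operatorname{Fix}\Lambda$, and $\operatorname{dist}(z_p^k,\Gamma)\to0$ for all $p$.

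(b) If $\Gamma$ contains a regular fixed point $x$, then $z_p^k\to x$ for all $p$.

Thus either all signals converge to one fixed point, or $\Gamma$ is a connected set with more than one point that consists entirely of irregular fixed points. □

*Proof of (a):* Fix $t>0$, and close the arc $\gamma|_{[0,t]}$ with a unit-speed segment of length at most $2B$. Call the resulting curve $\zeta$. By (2), $f(\gamma)\wedge\gamma'=f(\gamma)\wedge e$, so $\Phi(\zeta)\le2B(\omega+2B)$.

The integrand in (5) is at least $\frac12\|f(\gamma)\|^3-6B^2\|e\|$ on the arc, and at least $-6B^2$ on the segment. Letting $t\to\infty$ gives
$$\int_0^\infty\|f(\gamma(t))\|^3dt\le\Big(12+\frac{20}\beta\Big)B^2(\omega+2B).\tag{10}$$
The function $t\mapsto\|f(\gamma(t))\|$ is Lipschitz, so (10) forces it to tend to zero. For $t\in[t_k,t_{k+1}]$,
$$\rho^k\le\|f(\gamma(t))\|+2BL\alpha^k+(1+L)\Delta^k .$$
Together with (10) and Lemma 1, this proves both claims on $\rho^k$.

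Since $\alpha^k\to0$, the set $\Gamma$ is also the limit set of the bounded continuous path $\gamma$. It is therefore nonempty, compact, and connected, and it attracts $\gamma$. It lies in $\operatorname{Fix}\Lambda$ because $f(\gamma(t))\to0$. Finally, $\Delta^k\to0$ transfers the attraction to every $z_p^k$.

*Proof of (b):* It suffices to show that $\gamma(t)\to x$.

Under (R1), $\frac d{dt}\|\gamma-x\|\le\|e\|$ a.e. while $\gamma$ is in the given neighborhood. There are times $t$ at which $\|\gamma(t)-x\|+\int_t^\infty\|e\|$ is arbitrarily small. Once it is small enough, the path remains within that distance of $x$ forever. Hence $\gamma(t)\to x$.

Now assume (R2), and suppose that $\Gamma\ne\{x\}$. Choose a closed ball $\mathcal K$ of center $x$ and radius $R>0$ inside the neighborhood in (R2), such that $\Gamma\not\subset\mathcal K$. Take $C_1$ from Lemma 4 and set $\kappa:=1/(80C_1)$.

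We will join two passages of $\gamma$ through $\mathcal K$ into a loop. Lemma 4 will show that this loop spans very little area at successively smaller scales. This will be incompatible with its passing through a point where $f\ne0$.

*Step 1: The loop.* Choose $a_j\to\infty$ such that $\gamma(a_j)$ is in the interior of $\mathcal K$ and tends to $x$. Let $b_j$ be the first subsequent time at which $\gamma$ reaches $\partial\mathcal K$. After passing to a subsequence, $\gamma(b_j)\to y\in\partial\mathcal K$. Write $\gamma_j:=\gamma|_{[a_j,b_j]}$. By (2) and the proof of (a),
$$\omega_j:=\int_{a_j}^{b_j}\|e\|\to0,\qquad m_j:=\max_{\gamma_j}\|f\|\to0 .$$

For $l>j$, let $\zeta_{j,l}$ be the closed curve formed by $\gamma_j$, the segment from $\gamma(b_j)$ to $\gamma(b_l)$, the reverse of $\gamma_l$, and the segment from $\gamma(a_l)$ to $\gamma(a_j)$. It lies in $\mathcal K$, and $\sup_{l>j}\Phi(\zeta_{j,l})\to0$ as $j\to\infty$. By Lemma 3(b), we can fix $j$ so large that the following hold for every $l>j$:

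- $A(\zeta_{j,l})\le\kappa(R/4)^2$;
- the two segments lie within distance $R/12$ of $y$ and $x$, respectively;
- $(1+6/\kappa)\,\omega_j<R/3$.

*Step 2: A hyperplane near which the error is small at every scale.* Let $\xi(z):=\langle z-x,y-x\rangle/R$. Let $\nu$ be the image under $\xi\circ\gamma$ of the measure $\|e(t)\|\,dt$ on $[a_j,b_j]$.

By the Hardy–Littlewood maximal inequality, the numbers $s$ such that $\nu([s-r,s+r])>\kappa r$ for some $r>0$ form a set of Lebesgue measure at most $6\omega_j/\kappa$. Moreover, $\gamma'=e$ a.e. where $f(\gamma)=0$. The values of $\xi$ at the zeros of $f$ on $\gamma_j$ therefore form a set of measure at most $\omega_j$.

Choose $\xi_0\in(R/3,2R/3)$ outside both sets. The arc $\gamma_j$ contains a point $z_0$ with $\xi(z_0)=\xi_0$, and
$$f(z_0)\ne0,\qquad\nu([\xi_0-r,\xi_0+r])\le\kappa r\quad\text{for all }r>0.\tag{11}$$

Define the slabs $S(r):=\{z:|\xi(z)-\xi_0|<r\}$ and the radii $r_i:=2^{-i}R/4$. Choose $i_*\ge0$ with $r_*:=r_{i_*}\le\|f(z_0)\|/(3L)$, and put
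$$\lambda:=\min\{\kappa r_*,\ \|f(z_0)\|/2\}.$$
Now fix $l>j$ with $m_l\le\lambda$ and $\omega_l\le\lambda$. Let $T$ be the cycle defined by $\zeta_{j,l}$.

The two segments miss $S(r_0)$. Along $\gamma_j$ we have $\operatorname{dist}(\gamma',\mathcal C_\lambda(\gamma))\le\|e\|$. Along $\gamma_l$ we have $\operatorname{dist}(-\gamma',\mathcal C_\lambda(\gamma))\le\|e\|$, because $m_l\le\lambda$. Therefore (11) gives
$$N_\lambda\big(T|_{S(r)}\big)\le\kappa r+\lambda\qquad(0<r\le r_0).\tag{12}$$

*Step 3: Descent through the scales.* We claim that, for $0\le i\le i_*$, there is a surface $\Sigma_i$ in $\mathcal K$ such that
$$\partial\Sigma_i=T\ \text{ on }S(r_i),\qquad\mathbf M(\Sigma_i)\le\kappa r_i^2.\tag{13}$$
Step 1 provides $\Sigma_0$. Suppose that $\Sigma_i$ is given and $i<i_*$. Apply (G4) with $g=|\xi-\xi_0|$. There is $r\in(r_i/2,r_i)$ such that the restriction of $\Sigma_i$ to $S(r)$ has as its boundary a cycle
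$$T'=T|_{S(r)}+Z_r,\qquad\mathbf M(Z_r)\le2\kappa r_i .$$
This cycle lies in $\mathcal K$ and agrees with $T$ on $S(r_{i+1})$. By (12) and $\lambda\le\kappa r_i$, its defect is at most $4\kappa r_i$. Lemma 4 gives a surface $\Sigma_{i+1}$ in $\mathcal K$ with boundary $T'$ and
$$\mathbf M(\Sigma_{i+1})\le20C_1\kappa^2r_i^2=\kappa r_{i+1}^2 .$$
This proves (13).

*Step 4: The contradiction.* Consider the 1-Lipschitz field
$$Y(z):=\max\{r_*-\|z-z_0\|,0\}\,\frac{f(z_0)}{\|f(z_0)\|}.$$
It vanishes outside the open ball of center $z_0$ and radius $r_*$, which is contained in $S(r_*)$. By (7), $\|f\|>\lambda$ on this ball, so $\gamma_l$ does not meet it. Thus only $\gamma_j$ contributes to $\partial\Sigma_{i_*}(Y)=T(Y)$.

The arc $\gamma_j$ passes through $z_0$ and leaves the ball. Hence
$$\int_{a_j}^{b_j}\|Y(\gamma)\|\|\gamma'\|\ge\int_0^{r_*}(r_*-s)\,ds=\frac{r_*^2}2 .$$
Use (7) with $\tau=\gamma'$ and $a=1$, followed by (11), to obtain
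$$\partial\Sigma_{i_*}(Y)\ge\tfrac14r_*^2-\tfrac32\kappa r_*^2 .$$
On the other hand, (G1) and (13) give $\partial\Sigma_{i_*}(Y)\le2\kappa r_*^2$. These inequalities imply $\kappa\ge1/14$, contrary to the choice of $\kappa$. Therefore $\Gamma=\{x\}$. ■

*Corollary 1:* Let Assumptions 1–4 hold. From any initialization, all signals converge to a common fixed point of $\Lambda$ in each of the following cases:

1) $\Lambda$ is nonexpansive;
2) $f$ is area-contracting on $\mathbb R^n$, which holds if all best responses satisfy $s_1+s_2\le2-\mu$ a.e. for some $\mu>0$;
3) Assumption 5 holds and $\operatorname{Fix}\Lambda$ is at most countable. □

*Proof:* Assumption 5 holds in the first two cases by Proposition 1. Every fixed point satisfies (R1) in case 1) and (R2) in case 2). In case 3), $\Gamma$ is connected and at most countable, so it is a single point. ■

Case 1) contains [1, Th. 2]. Case 2) requires neither continuous differentiability nor isolated fixed points.

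*Remark 1:* Theorem 1(a) gives $\min_{j\le k}\rho^j\le C(\sum_{j\le k}\alpha^j)^{-1/3}$. By (10) and the proofs of Lemmas 1 and 2, the constant $C$ depends only on $B$, $L$, $\beta$, the network constants, and the step sizes. It has no further dependence on $n$ or $I$. We do not claim that this rate is optimal, and faster methods exist for monotone problems [5]. □

### D. Multipopulation ε-Nash Equilibrium Analysis

The next assumption collects the remaining hypotheses of [1, Th. 3]. The proof below is the standard mean-field comparison, applied at each iteration.

*Assumption 6:* There are $\ell,c,d>0$ such that, for all $p$ and $i$, we have $\delta_{p,i}\le c/I_p$ and $I_p\ge dI/P$, and $J_{p,i}(v,\cdot)$ is $\ell$-Lipschitz on $\mathcal B$ for every $v\in\mathcal U_{p,i}$. □

*Theorem 2:* Under Assumptions 1–6, each $\boldsymbol u^k$ is a multipopulation $\varepsilon^k$-Nash equilibrium, where
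$$\varepsilon^k=\frac{2B\ell c}{dI}+2\ell\rho^k\ \longrightarrow\ \varepsilon:=\frac{2B\ell c}{dI}.$$
If the signals converge, as they do in Corollary 1, then $\boldsymbol u^k$ converges to a multipopulation ε-Nash equilibrium. □

*Proof:* Suppose that agent $(p,i)$ deviates to $y$. The aggregate changes from $\sigma=\sigma(\boldsymbol u^k)$ to some $\sigma'\in\mathcal B$ with $\|\sigma'-\sigma\|\le2B\delta_{p,i}/P\le2Bc/(dI)$. Since $u^k_{p,i}$ is optimal against $z_p^k$,
$$J_{p,i}(u^k_{p,i},\sigma)\le J_{p,i}(y,z_p^k)+\ell\rho^k\le J_{p,i}(y,\sigma')+2\ell\rho^k+\varepsilon .$$
Theorem 1(a) gives $\rho^k\to0$. If $z_p^k\to x\in\operatorname{Fix}\Lambda$ for all $p$, then $u^k_{p,i}\to u^{\rm br}_{p,i}(x)$. The same comparison applies to this limit profile, with zero residual. ■

### E. Sharpness of the Condition

If all best responses satisfy $s_1^2+s_2^2\le\vartheta$ for some $\vartheta<2$, then $s_1+s_2\le\sqrt{2\vartheta}<2$, and Corollary 1 gives convergence. The next result treats $\vartheta=2$ and $\vartheta>2$.

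*Theorem 3:* Fix any $n\ge2$, any populations, and any step sizes and network that satisfy Assumptions 1–3.

(a) There are a game with Lipschitz best responses satisfying $s_1^2+s_2^2\le2$ a.e., and an initialization, for which $\Gamma$ is a circle.

(b) For every $\vartheta>2$, there are a game with Lipschitz best responses satisfying $s_1^2+s_2^2\le\vartheta$ a.e., and an initialization, for which $\inf_k\rho^k>0$ and $\operatorname{dist}(z_p^k,\operatorname{Fix}\Lambda)\ge1$ for all $p$ and $k$. □

*Proof:* Let $\Psi$ be a bounded Lipschitz mapping. Give every agent the cost $\frac12\|v-\Psi(z)\|^2$ and, as its strategy set, a closed ball containing the range of $\Psi$. Every best response then equals $\Psi$. Equal initial signals remain equal and obey
$$z^{k+1}=(1-\alpha^k)z^k+\alpha^k\Psi(z^k).$$
It suffices to define $\Psi$ on $\mathbb R^2=\mathbb C$. For $n>2$, it ignores the other coordinates and returns zero in them, and these coordinates are initialized at zero.

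(a) Let $\hat z$ be the projection of $z$ onto the disk of radius $11/10$. Define
$$h=\max\{|\hat z|-1,0\},\qquad g(h)=-h^3+\mathrm ih^2,\qquad\Psi(z)=(1+g(h))\hat z .$$
On the unit disk, $\Psi$ is the identity. For $|z|=1+h$ with $0<h<1/10$, its derivatives in the unit tangential and radial directions have squared norms
$$|1+g|^2=1-h^3(2-h-h^3)\le1$$
and
$$|1+g+(1+h)g'|^2=\big(1-h^2(3+4h)\big)^2+h^2(2+3h)^2\le1-h^2(6-0.12-5.29)\le1 .$$
For $|z|>11/10$, the radial derivative vanishes and the tangential derivative has norm at most one. The sum of the two squared norms equals $s_1^2+s_2^2$, which is thus at most 2 a.e.

Start from $z^0=11/10$ and write $h_k=|z^k|-1$. While $0<h_k\le1/10$, we have $z^{k+1}=(1+\alpha^kg(h_k))z^k$ and
$$1-\alpha^kh_k^3\le|1+\alpha^kg(h_k)|\le1 .$$
By induction,
$$0<h_k(1-2\alpha^kh_k^2)\le h_{k+1}\le h_k\le1/10 .$$
If $\sum_k\alpha^kh_k^2$ were finite, this would bound $h_k$ away from zero, contradicting $\sum_k\alpha^k=\infty$. Hence $\sum_k\alpha^kh_k^2=\infty$.

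At step $k$, the argument of $z^k$ increases by $\arctan\big(\alpha^kh_k^2/(1-\alpha^kh_k^3)\big)$. These increments are positive, tend to zero, and have infinite sum. The set $\operatorname{Fix}\Psi$ is the closed unit disk, so Theorem 1(a) gives $|z^k|\to1$. Thus $\Gamma$ is the unit circle.

(b) Choose $a>0$ with $2((1+a)^2+a^2)\le\vartheta$. Let $\Psi(z)=(1+a+\mathrm ia)\hat z$, where $\hat z$ is now the projection onto the unit disk. The singular values satisfy the required bound, and the only fixed point is $0$.

If $|z^k|\ge1$, the component of $z^{k+1}$ in the direction of $z^k$ is $(1-\alpha^k)|z^k|+\alpha^k(1+a)\ge1$. Starting from $z^0=1$, we get $|z^k|\ge1$ for all $k$. The tangential component of $\Psi(z^k)-z^k$ equals $a$, so $\rho^k\ge a$. ■

*Remark 2:* For $n\ge3$ and $2<\vartheta<3$, the game in (b) satisfies $s_1^2+s_2^2+s_3^2\le\vartheta<3$. The mean-square bound can therefore be relaxed from one singular value to two, but not to three. □

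## V. Illustrative Example: Quadratic Games With Herding

Consider the costs
$$J_{p,i}(v,z)=\tfrac12\|v\|^2-v^\top(Cz+b_{p,i})$$
on arbitrary nonempty compact convex sets $\mathcal U_{p,i}$. The best response is the projection of $Cz+b_{p,i}$ onto $\mathcal U_{p,i}$. Wherever it is differentiable, $\|Du^{\rm br}_{p,i}\,v\|\le\|Cv\|$ for every $v$. Its singular values are thus bounded by those of $C$. Under Assumptions 1–3, Corollary 1 gives convergence whenever
$$s_1(C)+s_2(C)<2.\tag{14}$$
By comparison, nonexpansiveness for all such strategy sets requires $s_1(C)\le1$.

For vehicle charging over $n$ time slots, take $C=\frac\chi n\mathbf 1\mathbf 1^\top-C'$. Here $C'$ is a possibly nonsymmetric congestion matrix, and $\chi\ge0$ is the slope of a discount on total demand. Then $\chi+2\|C'\|<2$ implies (14).

For a small explicit case, let $n=2$, $\mathcal U_{p,i}=[-1,1]^2$, $b_{p,i}=0$, and
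$$C=\begin{bmatrix}3/2&-1/4\\1/4&0\end{bmatrix}.$$
Then $s_1(C)+s_2(C)=\sqrt{5/2}<2$, and the fixed points are $0$ and $\pm(1,1/4)$. Near the origin, $D\Lambda=C$ is nonsymmetric and has an eigenvalue larger than one. Hence $\Lambda$ is not a gradient field and is not nonexpansive in any norm.

The weak Minty condition also fails. It requires a fixed point $x$ and a constant $q$ with $\langle f(z),z-x\rangle\le q\|f(z)\|^2$ for all $z$. Near any other fixed point $x'$, the field $f$ is affine and invertible. For small $t>0$ we can therefore solve $f(z)=t(x'-x)$ with $z=x'+O(t)$. The left side is then $t\|x'-x\|^2+O(t^2)$, whereas the right side is $O(t^2)$.

Nevertheless, under Assumptions 1–3, Algorithm 1 converges to one of the three fixed points from every initialization. With equal population sizes and uniform weights, the limiting strategies form an $O(1/I)$-Nash equilibrium by Theorem 2.

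## References

[1] H. Kebriaei, S. J. Sadati-Savadkoohi, M. Shokri, and S. Grammatico, "Multipopulation aggregative games: Equilibrium seeking via mean-field control and consensus," *IEEE Trans. Autom. Control*, vol. 66, no. 12, 2021, doi: 10.1109/TAC.2021.3057063.

[2] S. Grammatico, F. Parise, M. Colombino, and J. Lygeros, "Decentralized convergence to Nash equilibria in constrained deterministic mean field control," *IEEE Trans. Autom. Control*, vol. 61, no. 11, pp. 3315–3329, 2016.

[3] X. Li and L. Xie, "Distributed algorithms for computing a fixed point of multi-agent nonexpansive operators," arXiv:1911.03132, 2019.

[4] X. Li, M. Meng, and L. Xie, "DOT and DOP: Linearly convergent algorithms for finding fixed points of multi-agent operators," arXiv:2008.06636, 2020.

[5] N. Nguyen-Trung, I. Necoara, and Q. Tran-Dinh, "Distributed fast fixed-point algorithms for composite monotone inclusions over networks," arXiv:2609.14953, 2026.

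[6] F. Li, L. Xu, X. Yi, G. Wen, Y. Shi, and T. Yang, "Distributed seeking for fixed points of biased stochastic operators: A communication-efficient approach," arXiv:2605.07633, 2026.

[7] J. Diakonikolas, C. Daskalakis, and M. I. Jordan, "Efficient methods for structured nonconvex-nonconcave min-max optimization," in *Proc. AISTATS*, 2021.

[8] P. Hartman and C. Olech, "On global asymptotic stability of solutions of differential equations," *Trans. Amer. Math. Soc.*, vol. 104, pp. 154–178, 1962.

[9] R. A. Smith, "Some applications of Hausdorff dimension inequalities for ordinary differential equations," *Proc. Roy. Soc. Edinburgh Sect. A*, vol. 104, pp. 235–259, 1986.

[10] Y. Li and J. S. Muldowney, "On Bendixson's criterion," *J. Differential Equations*, vol. 106, pp. 27–39, 1993.

[11] M. Y. Li and J. S. Muldowney, "On R. A. Smith's autonomous convergence theorem," *Rocky Mountain J. Math.*, vol. 25, pp. 365–379, 1995.

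[12] C. Wu, I. Kanevskiy, and M. Margaliot, "k-contraction: Theory and applications," *Automatica*, vol. 136, 2022.

[13] M. Benaïm and M. W. Hirsch, "Mixed equilibria and dynamical systems arising from fictitious play in perturbed games," *Games Econ. Behav.*, vol. 29, pp. 36–72, 1999.

[14] A. Nedić, A. Ozdaglar, and P. A. Parrilo, "Constrained consensus and optimization in multi-agent networks," *IEEE Trans. Autom. Control*, vol. 55, no. 4, pp. 922–938, 2010.

[15] H. Federer, *Geometric Measure Theory*. New York, NY, USA: Springer, 1969.

[16] L. Simon, *Lectures on Geometric Measure Theory*. Canberra, Australia: Australian National Univ., 1983.
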